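# Interaction Effects with Constrained Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent features, the gap between a total effect and a main effect measures interaction. With dependent or constrained features it does not. Its natural replacement is the squared distance from the model to the models that are additive in two groups of features. We ask how many model runs this quantity requires when the feature distribution is known and the model is merely bounded. We first identify it with half the long-run variance of the Jansen differences along a winding stairs design, for every distribution. We then determine its minimax mean squared error after $n$ runs. Up to logarithmic factors it is $\min\{1,(1+I)/n\}$, where $I$ is the expected logarithm of the density quotient. The upper bound is attained by an unbiased estimator that fits no regression and visits only feasible points. The lower bound covers all sequential designs. For independent features restricted by any constraint with acceptance rate $p$, the cost is therefore nearly linear in $\log(1/p)$ at worst. With three additive groups, it can be a power of $1/p$.

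**Keywords** Interactions; Constrained Features; Winding Stairs; Density Quotient; Minimax Rates

## 1 Introduction

Once a feature has been found important, the analyst wants to know whether it acts alone. Under independence the functional ANOVA expansion settles the matter. The total effect minus the main effect is the variance due to interactions involving the feature. For a pair of features, the corresponding quantity is the superset importance of Liu and Owen [2006], or total interaction index [Fruth et al., 2014]. Both can be estimated without bias from four model runs at the corners of a random rectangle.

Under a constraint the corners need not be feasible, and the difference between total and main effects loses its meaning. Borgonovo et al. [2024] estimate total effects in this setting with two tools, a generalized winding stairs design and a density quotient. In their experiments on the Sierpinski gasket, the model $Y=X_1$ has a normalized total effect near $3/4$. They caution against reading this as interaction, but their indices do not tell how much interaction a model has.

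A suitable definition is available: the residual variance of the best additive approximation. It underlies the generalized ANOVA expansion [Hooker, 2007, Chastaing et al., 2012], and König et al. [2025] call it the interaction surplus. It is computed by fitting the additive approximation, so its accuracy rests on a regression problem (see Ferrere et al. [2026] for minimax theory under dependent designs). Moreover, the usual sufficient condition for the expansion already fails on a triangle [Owen and Prieur, 2017]. We know of no earlier bounds on the cost of this quantity for a general model.

Can interaction be measured by differencing model outputs, as total effects are, and what does a constraint add to the cost? We show that the two tools of Borgonovo et al. [2024] lead to the answer. Winding stairs identify the interaction effect (Section 2). The density quotient determines its cost, through the mutual information $I$ between the two groups (Sections 3 to 5). Let $\mathcal R(n,I)$ be the minimax mean squared error after $n\ge2$ runs of a model bounded by one, for the least favourable known distribution with information at most $I$. Our main result is

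$$
c\,\min\Big\{1,\frac{1+I/\log^4 n}{n}\Big\}\;\le\;\mathcal R(n,I)\;\le\; C\,\frac{(1+I)\log^3(2+I)}{n}. \tag{1}
$$

Throughout, $c$ and $C$ denote positive absolute constants. The upper bound involves neither the dimension, nor smoothness, nor connectedness of the domain. In the same setting, total effects have mean squared error at most $C/n$ for every distribution, so interaction effects are strictly harder.

The closest mathematical antecedent is the localization of electrical flows. On a graph with $N$ vertices, the entrywise absolute value of the projection onto gradients has norm $O(\log^2N)$ [Schild et al., 2018], and in fact $O(\log N)$ [Gurel-Gurevich et al., 2026]. For features with $N$ levels, sampling the entries of this matrix gives a variance of order $\log^2N/n$. The bound (1) replaces $\log N$ by mutual information, covers continuous features, lowers the exponent from two to one, and shows that no design can lower it further.

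## 2 Interaction Effects and Winding Stairs

### 2.1 A Projection Perspective

Let $X$ have an arbitrary distribution $\mu$ on $\mathbb R^d$, and let $g\in L^2(\mu)$. Fix disjoint nonempty sets $u,v\subset[d]$, and let $w$ contain the remaining indices, if any. Define the orthogonal projections

$$
P=\mathbb E[\,\cdot\,|X_{-u}],\qquad R=\mathbb E[\,\cdot\,|X_{-v}],\qquad Q=1-P .
$$

The total effect of $X_u$ is $\tau_u=\|Qg\|^2$.

**Definition 1.** The interaction effect of $X_u$ and $X_v$ is

$$
\kappa=\inf_{a,b}\ \mathbb E\big[(g(X)-a(X_{-v})-b(X_{-u}))^2\big],
$$

where $a$ and $b$ range over square integrable functions.

For $v=-u$, this is the interaction surplus. For independent features and singletons $u,v$, it is the total interaction index. We do not need the infimum to be attained.

Put $r_0=RQg$, $r_1=Pr_0$, $r_2=Rr_1$, and so on, alternating the projections, and let $\gamma_k=\|r_k\|^2$. Let $\rho$ be the operator norm of $PR-\mathbb E[\,\cdot\,|X_w]$, that is, the maximal correlation of $X_u$ and $X_v$ given $X_w$.

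**Lemma 2.** *We have $\kappa=\tau_u-\sum_{k\ge0}\gamma_k$, and $\sum_{k\ge m}\gamma_k\le\rho^{2m}\tau_u$ for $m\ge1$.*

*Proof.* Appendix A.1 contains the proofs for this section. □

### 2.2 Summing Before Squaring

Draw $X^{0}\sim\mu$. For odd $t$, obtain $X^{t}$ from $X^{t-1}$ by redrawing the features in $u$ conditionally on all the others. For even $t$, do the same with $v$. This is the generalized winding stairs design restricted to two groups. Record the Jansen differences of the first group and their sums,

$$
\Delta_t=g(X^{2t-1})-g(X^{2t-2}),\qquad S_m=\Delta_1+\dots+\Delta_m .
$$

If $g=a(X_{-v})+b(X_{-u})$, the sum telescopes and stays bounded in $L^2$. Its growth therefore signals interaction.

**Theorem 3.** *For every $\mu$ and $g\in L^2(\mu)$, we have $\operatorname{cov}(\Delta_t,\Delta_{t+k+1})=-\gamma_k$ for $k\ge0$. The numbers $J_m=\mathbb E[S_m^2]/(2m)$ satisfy*

$$
\tau_u=J_1\ge J_2\ge\cdots,\qquad \lim_{m\to\infty}J_m=\kappa .
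$$

The case $m=1$ is the formula of Jansen [1999], as extended by Borgonovo et al. [2024]. The limit is an instance of the variational formula for diffusion constants of reversible chains [Kipnis and Varadhan, 1986, De Masi et al., 1989]. To reduce bias, we use the flat-top device of Politis and Romano [1995] and set $V_m=(S_{2m}^2-S_m^2)/(2m)$. This requires $4m$ model runs.

**Corollary 4.** *If $g\in L^4(\mu)$, then $0\le\mathbb E[V_m]-\kappa\le\sum_{k\ge m}\gamma_k$ and $\mathbb E[V_m^2]\le C\,\mathbb E[g^4]$. The average of $N$ independent copies of $V_m$ is consistent as $m,N\to\infty$. If $\rho<1$, $m=\lceil\log n/(1-\rho)\rceil$ and $N=\lfloor n/(4m)\rfloor\ge1$, its mean squared error is at most*

$$
C\,\mathbb E[g^4]\,\frac{\log n}{(1-\rho)\,n}.
$$

This estimator needs only conditional sampling. Its guarantee deteriorates on thin or poorly connected domains, where $\rho$ is close or equal to one. The next two sections remove the dependence on $\rho$.

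## 3 Interaction Effects via Iterated Density Quotients

Let $I=I(X_u;X_v|X_w)$ be the conditional mutual information. With densities,

$$
I=\mathbb E\Big[\log\frac{f_{u,v|w}(X_u,X_v|X_w)}{f_{u|w}(X_u|X_w)\,f_{v|w}(X_v|X_w)}\Big].
$$

For $v=-u$, the fraction is the density quotient of Borgonovo et al. [2024]. Suppose that $\mu$ is a product measure $\pi$ conditioned on a set of probability $p$. The chain rule for relative entropy gives

$$
I\le\mathbb E\big[\mathrm{KL}(\mu_{u,v|w}\,\|\,\pi_u\otimes\pi_v)\big]\le \mathrm{KL}(\mu\|\pi)=\log(1/p). \tag{2}
$$

In this section and the next, assume $I<\infty$ and $|g|\le1$, and put $H=4+4I$.

Conditionally on $X_w$, let $W_{-1},W_0,W_1,\dots$ be the successive values drawn along the winding stairs. Odd terms are values of $X_u$ and even terms are values of $X_v$. Any two consecutive terms, together with $X_w$, form a point with distribution $\mu$. Write

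$$
X^{\pm}=(W_{\pm1}:W_0:X_w),\qquad \omega_k=(W_{k+1},X_w)\quad(k\ge0).
$$

Let $\nu_k^\pm(\omega)$ be the distribution of $X^\pm$ given $\omega_k=\omega$. Set $\nu_k=\nu_k^+-\nu_k^-$, and let $s_k(\omega)\in[0,2]$ be the total mass of $|\nu_k(\omega)|$.

**Lemma 5.** *We have $r_k(\omega)=\int g\,d\nu_k(\omega)$ and $\sum_{k\ge0}\mathbb E[s_k(\omega_k)^2]\le H$.*

*Proof.* See Appendix A.2. □

The proof bounds differences of transition kernels by entropy increments, as in Benjamini et al. [2015]. The lemma is a counterpart, for general distributions, of the localization bound of Gurel-Gurevich et al. [2026]. It permits the following experiment.

1. Draw $(k,\omega)$ from the sub-probability measure $H^{-1}s_k(\omega)^2\Pr(\omega_k\in d\omega)$. With the remaining probability, set $\theta=\xi_1=\xi_2=\dots=0$ and stop.
2. Draw points $x^1,x^2,\dots$ independently from $|\nu_k(\omega)|/s_k(\omega)$. Put $\xi_i=\pm g(x^i)$, with the sign of $\nu_k(\omega)$ at $x^i$. Let $\theta=r_k(\omega)/s_k(\omega)$, which is not observed.

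Given $(k,\omega)$, the $\xi_i$ are independent, lie in $[-1,1]$ and have mean $\theta$. By Lemmas 2 and 5,

$$
\kappa=\tau_u-H\,\mathbb E[\theta^2],\qquad \mathbb E[\theta^2]\le 1/H. \tag{3}
$$

Since $\nu_k^\pm(\omega_k)$ average to $\mu$, every point is feasible almost surely. For $v=-u$ and $k\ge1$, the density of $\nu_k(\omega)$ with respect to $\mu$ is $Q\iota_k(\cdot,\omega)$. Here $\iota_k$ is the density quotient of $(W_1,W_{k+1})$, a composition of $k$ copies of the original quotient.

## 4 A Multilevel Estimator

Averaging copies of $H\xi_1\xi_2$ estimates $\tau_u-\kappa$ with variance at most $CH^2/n$. To improve on this, we use the inequality in (3). It allows $\theta$ to be large on rare occasions, which calls for many short experiments. It also allows $\theta$ to be always of order $H^{-1/2}$, which calls for a few long ones. We cover both cases by combining thresholding with multilevel Monte Carlo [Giles, 2008].

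Let $L=\lceil\log_2H\rceil$, and let $\bar\xi_l$ be the mean of $\xi_1,\dots,\xi_{2^l}$. Define

$$
F_l=\big(\bar\xi_l^{\,2}-16\cdot2^{-l}\log H\big)_+\quad(0\le l<L),\qquad
F_L=\frac{1}{2^L(2^L-1)}\sum_{\substack{i,j\le2^L\\ i\ne j}}\xi_i\xi_j .
$$

For $1\le l\le L$, let $D_l$ be the average of $F_l-F_{l-1}$ over $N_l=\lfloor n/(2L2^l)\rfloor$ experiments. Let $\hat\tau_u$ be the average of $\lfloor n/4\rfloor$ copies of $\Delta_1^2/2$. All experiments and copies are independent. Set

$$
\hat\kappa=\hat\tau_u-H\sum_{l=1}^L D_l .
$$

**Theorem 6.** *Let $n\ge4LH$. The estimator $\hat\kappa$ uses at most $n$ model runs, at feasible points chosen before any output is seen. For every $|g|\le1$, it is unbiased and*

$$
\mathbb V[\hat\kappa]\le C\,\frac{H\log^3H}{n}.
$$

*Proof.* See Appendix A.3. □

For $n<4LH$, the estimator zero has mean squared error within the same bound, because $0\le\kappa\le1$. This proves the upper bound in (1).

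## 5 The Cost of a Constraint

### 5.1 A Self-Similar Domain

The diamond graph $\Gamma_0$ is one oriented edge. To obtain $\Gamma_j$, replace each edge of $\Gamma_{j-1}$ by two parallel oriented paths of length two. The edges of $\Gamma_h$ correspond to words $x\in\{-1,1\}^{2h}$. The letter $x_{2j-1}$ selects the path at step $j$, and $x_{2j}$ equals $1$ on its first edge and $-1$ on its second.

Each edge of $\Gamma_h$ joins an old vertex, belonging to $\Gamma_{h-1}$, to a new one. Divide the first axis of $[0,1]^2$ into equal intervals indexed by the old vertices, and the second into equal intervals indexed by the new vertices. Each edge then labels a rectangular cell. Let $X$ be uniform on the union of these cells, and take $u=\{1\}$, $v=\{2\}$.

**Lemma 7.** *Let $g=x_{2h}\phi(x)$ on cell $x$. Let $\phi_k$ be the average of $\phi$ over words with the same first $k$ letters. With norms taken under the uniform distribution on words,*

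$$
\kappa=\sum_{k\ \mathrm{odd}}\big(\|\phi_k\|^2-\|\phi_{k-1}\|^2\big).
$$

This is the description of the cycle space of $\Gamma_h$ by Haar functions [Dilworth et al., 2020]. The interaction effect is the variance carried by the odd scales. We show that variance can be moved from even to odd scales without detection by any short experiment.

A *sequential design* may use knowledge of $\mu$, randomization and all previous outputs to choose each point.

**Theorem 8.** *For every $n\ge2$ and $I\ge0$, there is a finite union of rectangles in $[0,1]^2$, of area at least $e^{-I}$, with the following property. If $X$ is uniform on it, then every estimator $\tilde\kappa$ based on a sequential design with $n$ runs satisfies*

$$
\sup_{|g|\le1}\mathbb E[(\tilde\kappa-\kappa)^2]\ge c\,\min\Big\{1,\frac{1+I/\log^4n}{n}\Big\}.
$$

*Proof.* Appendix A.4 proves the lemma and the theorem. □

Together with (2), this completes the proof of (1).

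### 5.2 Three Groups

The logarithmic dependence on the acceptance rate does not extend to the full additive model.

**Proposition 9.** *There are finite unions of boxes in $[0,1]^3$, with volumes $p\to0$, such that the following holds for uniform $X$. Estimating*

$$
\inf_{g_1,g_2,g_3}\mathbb E\big[(g(X)-g_1(X_1)-g_2(X_2)-g_3(X_3))^2\big]
$$

*within $1/10$, with probability $2/3$ for every $|g|\le1$, requires at least $p^{-c}$ model runs.*

*Proof.* See Appendix A.5. □

## 6 Analytical Interaction Effects

### 6.1 Features Constrained on the Sierpinski Gasket

On the finite-depth gasket of Borgonovo et al. [2024], the leading pairs of binary digits of $(X_1,X_2)$ are independent and uniform on $\{(0,0),(0,1),(1,0)\}$. The rescaled remainder is independent of them and uniform on a triangle.

A digit pair has maximal correlation $1/2$. So does the triangle, where conditional expectation acts on polynomials with eigenvalues $(-1)^j/(j+1)$. The maximal correlation of a vector of independent pairs is the largest of the individual ones [Witsenhausen, 1975]. Hence $\rho=1/2$ at every depth, and the bias of $V_m$ is at most $4^{-m}\tau_1$ for every model.

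For $Y=X_1$, the relation $\mathbb E[X_1|X_2]=(1-X_2)/2$ and its mirror image give

$$
\tau_1=\tfrac34\,\mathbb V[Y],\qquad \gamma_k=\tfrac9{16}\,4^{-k}\,\mathbb V[Y].
$$

The total effect minus the main effect is $-\mathbb V[Y]/4$. Lemma 2 returns the correct value $\kappa=0$.

### 6.2 Gaussian Features

Let $X_1,X_2$ be standard normal with correlation $\varrho$, and let $g=X_1X_2$. Then $\tau_1=1-\varrho^2$ and $r_0=\varrho(1-\varrho^2)(X_1^2-1)$, so

$$
\gamma_k=2\varrho^{4k+2}(1-\varrho^2)^2,\qquad \kappa=\frac{(1-\varrho^2)^2}{1+\varrho^2}.
$$

Under a bivariate Gaussian copula, $\rho=|\varrho|$ and $I=-\frac12\log(1-\varrho^2)$. For bounded models, Theorem 6 thus replaces the factor $1/(1-|\varrho|)$ of Corollary 4 by essentially its logarithm.

## 7 Final Remarks

Interaction between two groups of features can be separated from their dependence by differencing model outputs, under any constraint. Winding stairs suffice when the maximal correlation is moderate. In general, the worst-case cost is governed by the expected logarithm of the density quotient.

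Three limitations remain. The two sides of (1) differ by logarithmic factors. The lower bound concerns the least favourable domain, and particular domains can be much cheaper, as the gasket shows. Finally, we count only model runs and assume $\mu$ known. Constructing the design of Section 3 does not involve the model, but it may be numerically demanding.

## A Proofs

### A.1 Projections and winding stairs

*Proof of Lemma 2.* Minimizing first over $b$ gives $\kappa=\inf_{a\in\operatorname{ran}R}\|Qg-Qa\|^2$. Hence $\tau_u-\kappa=\langle Qg,\Pi Qg\rangle$, where $\Pi$ projects onto the closure of the range of $T=QR$. By the spectral theorem,

$$
\sum_{k<m}T(1-T^*T)^kT^*=1-(1-TT^*)^m\longrightarrow\Pi\quad\text{strongly}.
$$

We have $T^*Qg=r_0$, and $1-T^*T$ acts as $RPR$ on $\operatorname{ran}R$. Since $\langle r_0,(RPR)^kr_0\rangle=\gamma_k$, the series follows.

Next, $\mathbb E[r_0|X_w]=0$. The functions with this property form an invariant subspace on which $0\le RPR\le\rho^2$. Thus $\gamma_{k+m}\le\rho^{2m}\gamma_k$. Sum over $k$. □

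*Proof of Theorem 3.* The points $X^{2t-2}$ and $X^{2t-1}$ are conditionally independent and identically distributed given their common coordinates. By the Markov property,

$$
\mathbb E[\Delta_t\,|\,X^s,\ s\ge2t-1]=Qg(X^{2t-1}),\qquad
\mathbb E[\Delta_t\,|\,X^s,\ s\le2t-2]=-Qg(X^{2t-2}).
$$

The transition operator from time $2t-1$ to time $2t+2k$ is $R(PR)^k$. The covariance is therefore $-\langle Qg,R(PR)^kQg\rangle=-\gamma_k$. As $\mathbb E[\Delta_t]=0$ and $\mathbb E[\Delta_t^2]=2\tau_u$,

$$
J_m=\tau_u-\sum_{k\ge0}\Big(1-\frac{k+1}{m}\Big)_+\gamma_k .
$$

Monotone convergence and Lemma 2 conclude the proof. □

*Proof of Corollary 4.* In $\mathbb E[V_m]=2J_{2m}-J_m$, the coefficient of $-\gamma_k$ equals one for $k<m$ and lies in $[0,1]$ otherwise. This gives the bias bound. Following Lyons and Zheng [1988], write

$$
S_m=\sum_{t\le m}Qg(X^{2t-1})-\sum_{t\le m}Qg(X^{2t-2}).
$$

The first sum consists of martingale differences in forward time, and the second of martingale differences in reverse time. Burkholder's inequality yields $\mathbb E[S_m^4]\le Cm^2\mathbb E[g^4]$, and hence the bound on $\mathbb E[V_m^2]$. The mean squared error of the average is at most $C\mathbb E[g^4]/N+(\sum_{k\ge m}\gamma_k)^2$. Both remaining claims follow, using $\rho^{2m}\le n^{-2}$ for the stated $m$. □

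### A.2 Proof of Lemma 5

Given $X_w$ and $(W_j)_{j\ge0}$, the mean of $g(X^+)-g(X^-)$ is $Qg(X^+)$. Conditioning on $\omega_k$ and using the Markov property gives $\int g\,d\nu_k=r_k$.

For $i<j$, write $I_{i,j}=I(W_i;W_j|X_w)$. By data processing, $I_{i,j}\le I$. Let $k\ge1$. Given $(W_0,X_w)$, the variable $W_{-1}$ has the distribution of $W_1$ and is independent of $W_{k+1}$. Consequently,

$$
\mathbb E\big[\mathrm{KL}(\nu_k^+(\omega_k)\,\|\,\nu_k^-(\omega_k))\big]=I(W_1;W_{k+1}|W_0,X_w)=I_{1,k+1}-I_{0,k+1}.
$$

The last step uses the chain rule and the Markov property. Data processing and invariance under shifts by two give $I_{0,k+1}\ge I_{-1,k+1}=I_{1,k+3}$. By Pinsker's inequality,

$$
\sum_{k\ge1}\mathbb E[s_k^2]\le2\sum_{k\ge1}(I_{1,k+1}-I_{1,k+3})\le2(I_{1,2}+I_{1,3})\le4I .
$$

Finally, $s_0^2\le4$. □

### A.3 Proof of Theorem 6

The number of runs is at most $n/2+\sum_l2^lN_l\le n$. Since $2^L\le2H$, we have $N_l\ge1$, and so $N_l\ge n/(4L2^l)$. Also $F_0=0$ and $\mathbb E[F_L]=\mathbb E[\theta^2]$. Unbiasedness follows from (3).

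We claim that

$$
\mathbb E[(F_l-\theta^2)^2]\le \frac{C\log H}{2^lH},\qquad 0\le l\le L. \tag{4}
$$

For $l<L$, let $t^2=4\cdot2^{-l}\log H$, so that $F_l=(\bar\xi_l^2-4t^2)_+$. By Hoeffding's inequality, $|\bar\xi_l-\theta|\le t$ except on an event of probability at most $2H^{-2}$. On that event, $|F_l-\theta^2|\le1$. Outside it there are two cases.

- If $|\theta|\le t$, then $F_l=0$ and $|F_l-\theta^2|\le|\theta|t$.
- If $|\theta|>t$, then $|F_l-\theta^2|\le t(2|\theta|+t)+4t^2\le7|\theta|t$.

By (3), the left side of (4) is at most $49t^2/H+2/H^2$, which suffices because $2^l<H$.

For $l=L$, put $m=2^L\ge H$. The conditional variance of the $U$-statistic $F_L$ is at most $4\theta^2/m+2/(m(m-1))$. Its expectation is at most $8/(mH)$. This proves (4).

It follows that $\mathbb V[D_l]\le CL\log H/(Hn)$. By independence, $\mathbb V[\hat\kappa]\le C/n+CHL^2\log H/n$. □

### A.4 The lower bound

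*Proof of Lemma 7.* Averaging over cells preserves additive functions and cannot increase their distance to $g$. We may therefore take $a$ and $b$ constant on the intervals. Define a potential equal to $-a$ on old vertices and $b$ on new ones. Its increment along edge $x$ is $x_{2h}(a+b)$. Thus $\kappa$ is the squared distance from $\phi$ to the gradients, which is the squared norm of its projection onto the circulations.

The function equal to one on all descendants of an edge is a flow from its tail to its head, whose value depends only on the generation of the edge. Hence, for odd $k$ and a word $e$ of length $k-1$, the function $x_k\mathbf 1\{x\text{ begins with }e\}$ is a circulation. These $(4^h-1)/3$ functions are orthogonal.

The graph is connected, with $4^h$ edges and $2+2(4^h-1)/3$ vertices, so its space of circulations has dimension $(4^h-1)/3$. The functions therefore form a basis, and the projection is $\sum_{k\text{ odd}}(\phi_k-\phi_{k-1})$. □

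*Proof of Theorem 8.*

**Step 1: reduction.** On the full square, give $g$ independent Bernoulli$(q)$ values on the cells of a grid. As the mesh tends to zero, $\kappa\to q(1-q)$ in probability. Any design observes at most $n$ independent Bernoulli variables. Comparing $q=1/4$ with $q=1/4+c/\sqrt n$ gives the lower bound $c/n$.

We may thus assume that $n$ exceeds an absolute constant and that $I\ge\log^4n$. Put

$$
h=\min\{\lfloor I/\log16\rfloor,\ n^2\}\ge\tfrac14\log^4n .
$$

It suffices to prove the bound $c\min\{1,h/(n\log^4n)\}$.

Apply the construction of Section 5.1 to the disjoint union of $4^h$ copies of $\Gamma_h$. There are $16^h\ge n$ cells and at most $16^h$ intervals on each axis, so the area is at least $16^{-h}\ge e^{-I}$. The interaction effect is the average of the effects of the copies.

**Step 2: a random model.** The words of length at most $2h$ in all copies form a forest of binary trees. Call the nonempty words *nodes*, and write $e\preceq x$ if $e$ is a prefix of $x$ in the same copy. For $\eta\in[0,1/2]$, let $\beta_e=(1+\eta)/(2h)$ for nodes of odd length and $\beta_e=(1-\eta)/(2h)$ for the others. With independent standard normal variables $\zeta_e$ and $Z_x$, put

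$$
G(x)=\sum_{e\preceq x}\sqrt{\beta_e}\,\zeta_e+Z_x,\qquad\phi=\sin G .
$$

Define $g$ as in Lemma 7, and as zero outside the domain.

Each $G(x)$ has variance 2. Distinct words of one copy whose longest common prefix has length $k$ have covariance $K_k=(k+\eta\mathbf 1\{k\text{ odd}\})/(2h)$. Centred jointly normal variables with variance 2 and covariance $t$ satisfy $\mathbb E[\sin G\sin G']=\psi(t)$, where $\psi(t)=e^{-2}\sinh t$. Hence $\Phi_k=\mathbb E\|\phi_k\|^2$ obeys

$$
\Phi_{2h}=\psi(2),\qquad\Phi_k=\tfrac12\Phi_{k+1}+\tfrac12\psi(K_k).
$$

A dot will denote differentiation in $\eta$. All $\dot\Phi_k$ are nonnegative. For odd $k$ we have $\dot K_{k-1}=0$, so

$$
\dot\Phi_k-\dot\Phi_{k-1}=\tfrac12\dot\Phi_k\ge\tfrac14\psi'(K_k)\dot K_k\ge\frac{1}{8e^2h}.
$$

The copies are independent and their effects lie in $[0,1]$. Therefore

$$
\frac{d}{d\eta}\mathbb E_\eta[\kappa]\ge\frac1{8e^2},\qquad\mathbb V_\eta[\kappa]\le4^{-h}. \tag{5}
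$$

**Step 3: Fisher information.** Condition on the randomization of the design. We may assume that it visits $n$ distinct cells $x^1,\dots,x^n$ and is told $Y_i=G(x^i)$. Let $K$ be the matrix of the covariance kernel of $G$ at the visited cells.

For $z\in\mathbb R^n$, write $z[e]=\sum_{l:\,e\preceq x^l}z_l$. Let $n_e$ count the visited cells below $e$. Name the children $b',b''$ of each node $b$ of odd length so that $n_{b'}\le n_{b''}$, as in the heavy-light decomposition of Sleator and Tarjan [1983]. Then

$$
z^TKy=\sum_e\beta_ez[e]y[e]+z^Ty,\qquad
z^T\dot Ky=\frac1{2h}\sum_b\big(z[b'']y[b']+z[b']y[b'']\big). \tag{6}
$$

Given $Y_{<i}$, the variable $Y_i$ is normal with mean $m_i=\sum_{l<i}\lambda_{il}Y_l$ and variance $\sigma_i^2\in[1,2]$. The formulas for a fixed design apply, because $Y_{<i}$ determines $x^1,\dots,x^i$. Define vectors in $\mathbb R^n$ by

$$
q^i=(-\lambda_{i1},\dots,-\lambda_{i,i-1},1,0,\dots,0),\qquad\alpha^i=(K_{<i}^{-1}Y_{<i},0,\dots,0),
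$$

where $K_{<i}$ is the leading block of order $i-1$. Differentiation at fixed observations gives $\dot m_i=(q^i)^T\dot K\alpha^i$ and $\partial_\eta\sigma_i^2=(q^i)^T\dot Kq^i$.

Regard $Z_x$ as the increment along an extra edge attached to leaf $x$. The partial sums defining $G$ then form a Gaussian free field on a forest, equal to zero at the roots. Its conditional mean is harmonic away from the roots and the observed vertices. The maximum principle gives

$$
\lambda_{il}\ge0,\qquad\sum_{l<i}\lambda_{il}\le1. \tag{7}
$$

Thus $\|q^i\|_1\le2$ and $|\partial_\eta\sigma_i^2|\le2/h$. The Fisher information of $(Y_1,\dots,Y_n)$ satisfies

$$
\mathcal F(\eta)=\sum_i\mathbb E_\eta\Big[\frac{\dot m_i^2}{\sigma_i^2}+\frac{(\partial_\eta\sigma_i^2)^2}{2\sigma_i^4}\Big]\le\mathbb E_\eta\Big[\sum_i\dot m_i^2\Big]+\frac{2n}{h^2}. \tag{8}
$$

**Step 4: control of $\alpha^i$.** We claim that there is a random variable $\Lambda$ with $\mathbb E_\eta[\Lambda^2]\le C\log n$ and

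$$
|\alpha^i[e]|\le\Lambda\min\{\sqrt{n_e},\,2\sqrt h\}\quad\text{for all }i,e. \tag{9}
$$

Let $N_{ie}$ count the cells below $e$ visited before time $i$, and let $Z_{ie}$ be the sum of their variables $Z_x$. Gaussian conditioning gives

$$
\alpha^i[e]=\mathbb E[Z_{ie}|Y_{<i}]=\beta_e^{-1/2}\,\mathbb E[\zeta_e|Y_{<i}],
$$

and this vanishes if $N_{ie}=0$. Let $\Lambda_0$ be the maximum of all $|Z_{ie}|/\sqrt{N_{ie}}$ with $N_{ie}\ge1$ and all $|\zeta_e|$ with $n_e\ge1$.

Each cell is chosen using only variables encountered earlier. Hence the $\zeta_e$, in order of first encounter, are independent standard normals. Similarly, fix $l$ and $k$, and let $e$ be the prefix of $x^l$ of length $k$. The $Z_x$ encountered below $e$ from time $l$ onwards are independent standard normals. In both cases we complete the sequence with fresh variables when the experiment ends.

It follows that $\Lambda_0$ is bounded by the largest absolute value of at most $4hn^2$ standard normals. As $h\le n^2$, we get $\mathbb E[\Lambda_0^2]\le C\log n$. Take $\Lambda=\max_i\mathbb E[\Lambda_0|Y_{<i}]$. Doob's inequality gives the moment bound. Since $N_{ie}\le n_e$ is determined by $Y_{<i}$ and $\beta_e\ge1/(4h)$, (9) follows.

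**Step 5: control of $q^i$.** This step is deterministic and applies to each realized design. Put $\ell=1+\lceil\log_2n\rceil$. We show that, for any numbers $(a_e)$,

$$
\sum_i\Big(\sum_ea_e\,|q^i[e]|\Big)^2\le Ch\ell^2\sum_ea_e^2. \tag{10}
$$

The vectors $q^i/\sigma_i$ are orthonormal for the form $K$. By (6) and Bessel's inequality,

$$
\sum_i\Big(\sum_ea_e\,q^i[e]\Big)^2\le2\sum_e\frac{a_e^2}{\beta_e}\le8h\sum_ea_e^2. \tag{11}
$$

By (7), $q^i[e]$ is nonnegative if $e\preceq x^i$ and nonpositive otherwise. Hence

$$
\sum_ea_e|q^i[e]|=2\sum_{e\preceq x^i}a_eq^i[e]-\sum_ea_eq^i[e].
$$

The last sum is covered by (11). For the other we use the dyadic argument of Rademacher and Menshov. Order the visited cells by copy and then lexicographically. Those below $e$ form an interval, which we partition into at most $2\ell$ dyadic intervals. Let $a_e^T=a_e$ if the dyadic interval $T$ occurs in this partition, and $a_e^T=0$ otherwise. Then

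$$
\sum_{e\preceq x^i}a_eq^i[e]=\sum_{T\ni x^i}\sum_ea_e^Tq^i[e].
$$

Each cell belongs to at most $\ell$ dyadic intervals. By Cauchy–Schwarz and (11), the squares of these expressions sum over $i$ to at most $8h\ell\sum_{T,e}(a_e^T)^2\le16h\ell^2\sum_ea_e^2$. This proves (10).

**Step 6: conclusion.** Passing from $b$ to $b'$ at least halves the count of visited cells. Each visited cell therefore lies below at most $\ell$ nodes of the form $b'$. This gives $\sum_bn_{b'}\le n\ell$ and $\sum_b|q^i[b']|\le2\ell$. By (6) and (9),

$$
|\dot m_i|\le\frac{\Lambda}{2h}\Big(\sum_b\sqrt{n_{b'}}\,|q^i[b'']|+4\ell\sqrt h\Big).
$$

Apply (10) with $a_{b''}=\sqrt{n_{b'}}$ and all other $a_e$ zero. We obtain $\sum_i\dot m_i^2\le C\Lambda^2n\ell^3/h$. By (8),

$$
\mathcal F(\eta)\le C\,\frac{n\log^4n}{h}.
$$

Let $\delta^2=c_1\min\{1,h/(n\log^4n)\}$, with $c_1\le1/4$ a small absolute constant. The total variation distance between the distributions of the observations at $\eta=0$ and $\eta=\delta$ is at most $\frac12\int_0^\delta\sqrt{\mathcal F}\le\frac12$.

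By (5), the two prior means of $\kappa$ differ by at least $\delta/(8e^2)$. The prior variances are $o(\delta^2)$, because $h\ge\frac14\log^4n$ and $\delta^2\ge c/n$. Use $\tilde\kappa$ to select the nearer mean. Under one of the two priors, this test errs with probability at least $1/4$. By Chebyshev's inequality, $|\tilde\kappa-\kappa|\ge\delta/(32e^2)$ then has probability at least $1/8$ for large $n$. The worst-case mean squared error is therefore at least $c\delta^2$. □

### A.5 Proof of Proposition 9

Let $N$ be a power of 4, and let $\mathsf H$ be the $N\times N$ Walsh–Hadamard matrix with entries $\pm1$. For $s=(y,z)\in\{\pm1\}^{2N}$, put $\Psi=N^{-3/2}z^T\mathsf Hy$. Aaronson and Ambainis [2018] prove that distinguishing $|\Psi|\le1/100$ from $\Psi\ge3/5$ with bounded error requires $\Omega(\sqrt N/\log N)$ randomized queries to the entries of $s$. For the subspace $\mathcal W=\{(y,z):\sqrt Nz=\mathsf Hy\}$, we have

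$$
\frac{\operatorname{dist}(s,\mathcal W)^2}{2N}=\frac{1-\Psi}{2}.
$$

Divide each axis into equal intervals, and attach an unknown of type $j$ to each interval of axis $j$. A cell is a triple of unknowns, one of each type. Its residual is the value of $g$ minus their sum. If $g$ is constant on cells, the target is the least mean squared residual.

We first build cells on which $g=0$. Start with a cell $(o_1,o_2,o_3)$ and with unknowns $a=(a_1,\dots,a_{2N})$ of type 1. By shifting constants between types, we may impose $o_2=o_3=0$.

When residuals vanish, a cell with one new unknown sets it to minus the sum of two earlier unknowns of different types. Taking some $o_j$ as a summand changes the type and sign of an unknown, and three such steps can change its sign alone. Thus an addition or subtraction costs $O(1)$ cells. With $O(N^2)$ cells, form the $N$ linear expressions in $a$ that define $\mathcal W$, by accumulating signed summands. Set each to zero by one more cell.

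Every $a\in\mathcal W$ extends to an assignment with zero residuals and $o_1=0$. For a general assignment with residual vector $\varepsilon$, errors add along each sum, so

$$
|o_1|+\operatorname{dist}(a,\mathcal W)\le N^{C}\|\varepsilon\|. \tag{12}
$$

Next, with this $C$ taken to be an integer, put $M=N^{2C+2}$. Join each $a_i$ to $o_1$ by a path of $2M$ cells, all containing $o_3$, whose inner unknowns are new and alternate between types 2 and 1. Give $g$ the values $s_i,-s_i,s_i,\dots$ along this path. The only restriction on its residuals is that their alternating sum equals $2Ms_i-a_i+o_1$. Their least sum of squares is the square of this number divided by $2M$.

Rescale the unknowns by $2M$. The least total sum of squares, divided by $2M$, becomes

$$
\min\big\{\|s-a+o_1\mathbf 1\|^2+2M\|\varepsilon\|^2\big\}.
$$

This is at most $\operatorname{dist}(s,\mathcal W)^2\le2N$. At a minimizer, $\|\varepsilon\|^2\le N/M$, so by (12) the vector $a-o_1\mathbf 1$ is within distance 2 of $\mathcal W$. The minimum is therefore $\operatorname{dist}(s,\mathcal W)^2+O(\sqrt N)$.

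There are $4NM(1+o(1))$ cells, so the target equals $(1-\Psi)/2+o(1)$. An estimate within $1/10$ separates the two cases, while a model run reveals at most one entry of $s$. The domain does not depend on $s$, and its volume tends to zero and is at least $N^{-O(1)}$. The proposition follows. □
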